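\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Learning CNF formulas with intersection size $s$\\ from uniform random solutions in time $\widetilde O(n^{s+1})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact learning of an $n$-variable $k$-CNF formula from independent uniform solutions, when any two clauses share at most $s$ variables. Feng, Yang, Yu and Zhang showed that under a local lemma condition this takes $O(\log n)$ samples and $O(n^k\log n)$ time. For large fixed $k$, we reduce the time to $O(n^{s+1}\log n)$, still with $O(\log n)$ samples. In their main regime $s=k^{1-\eta}$ we also allow larger degrees. Linear formulas of degree up to $2^k/(64k^4)$ are learned in subquadratic time. For $s\le c\sqrt{k/\log k}$, we prove that the exponent $s+1$ is optimal among statistical query algorithms of comparable tolerance.
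\end{abstract}

\section{Introduction}

A $k$-CNF formula $\Phi=(V,\C)$ consists of a set $V$ of $n$ Boolean variables and a set $\C$ of clauses. We write truth values as $\pm1$. A clause $c$ has a set $\vbl(c)$ of $k$ variables and forbids one assignment $\sigma_c$ to them. Let $\mu_\Phi$ be the uniform distribution on the assignments that violate no clause. An \emph{exact learner} receives independent samples from $\mu_\Phi$ and must return a formula with the same solutions. This is structure learning for a Markov random field (MRF) whose interactions are hard constraints of order $k$.

Valiant's algorithm~\cite{Val84} lists all $2^k\binom nk$ clauses and keeps those that no sample violates. Feng, Yang, Yu and Zhang~\cite{FYYZ} found that it needs very few samples on the following class. Throughout, $\log$ is to base $2$.

\begin{definition}[\cite{FYYZ}]
A \emph{$(k,d,s)$-CNF formula} is a $k$-CNF formula in which each variable lies in at most $d$ clauses and distinct clauses have at most $s$ common variables. We take $d,s\geq1$. The formula is \emph{linear} if $s=1$.
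\end{definition}

\begin{theorem}[{\cite[Theorems 1.4 and 1.7]{FYYZ}}]\label{thm:old}
Fix $\eta,\zeta\in(0,1)$. Valiant's algorithm exactly learns $(k,d,s)$-CNF formulas with probability $1-\delta$, from $O_k(\log\frac n\delta)$ samples and in time $O_k(n^k\log\frac n\delta)$, in each of the following cases.
\begin{enumerate}
\item $s=k^{1-\eta}$ and $k\ge\log d+o(k)+O_\eta(1)$.
\item $s=\zeta k$ and $k\ge C\log d+o(k)+O_\zeta(1)$, where $C=\frac1{1-\sqrt{2\zeta}}$ if $\zeta<3-2\sqrt2$ and $C=\frac2{1-\zeta}$ otherwise.
\end{enumerate}
\end{theorem}

The order $\log n$ is optimal~\cite[Theorem 1.6]{FYYZ}, and the degree condition in the first case agrees with the Lov\'asz local lemma up to the $o(k)$ term. The running time, however, is $n^k$ even for linear formulas. For general MRFs of order $k$, time $n^{\Omega(k)}$ is believed necessary because they encode sparse noisy parities~\cite{BGS14,KM17}. We show that for bounded-intersection formulas the exponent is governed by $s$.

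\subsection{Our results: Faster learning in the local lemma regime}

All our algorithms work under one condition.

\begin{condition}\label{cond}
The parameters satisfy $k\ge1000$ and
\[
k\ \ge\ \log d+g+4\log k,\qquad\text{where}\quad g=\min\Big\{6s,\ \sqrt{2ks},\ \frac{k+s}2\Big\}.
\]
\end{condition}

\begin{theorem}[Main theorem]\label{thm:main}
Under Condition~\ref{cond}, a deterministic algorithm recovers the clause set of any $(k,d,s)$-CNF formula with probability at least $1-\delta$ from $O_k(\log\frac n\delta)$ uniform solutions in time
\[
O_k\Big(n^{s+1}\log\frac n\delta\Big).
\]
More precisely, it uses $T=O(s\,4^{k+s}\log\frac n\delta)$ samples and $O(s\,n^{s+1}T)+2^{O(k^3)}nT$ operations.
\end{theorem}

For large $k$, this covers both parts of Theorem~\ref{thm:old}.
\begin{itemize}
\item For $s=k^{1-\eta}$, the exponent of $n$ drops from $k$ to $k^{1-\eta}+1$. The degree condition is also weaker. The proof in~\cite{FYYZ} needs $k-\log d$ to exceed $\frac32k^{1-\eta/2}$, whereas $6k^{1-\eta}+4\log k$ suffices here.
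\item For $s=\zeta k$, the exponent drops to $\zeta k+1$. The constant $C$ is the same for $\zeta\ge1/18$, and it improves to $1/(1-6\zeta)$ for smaller $\zeta$.
\end{itemize}
The price is paid in factors that depend only on $k$. In particular, the coefficient of $\log n$ in our sample bound is $O(s4^{k+s})$, compared with $2^{k+o(k)}$ in~\cite{FYYZ}.

For linear formulas Theorem~\ref{thm:main} gives time $O_k(n^2\log n)$. Combining its proof with a known algorithm for finding correlated pairs gives a better bound.

\begin{theorem}[Linear formulas]\label{thm:linear}
Let $k\ge1000$ and $d\le 2^k/(64k^4)$. A randomized algorithm recovers the clause set of any $(k,d,1)$-CNF formula with probability at least $1-\delta$ from $O_k(\log\frac n\delta)$ uniform solutions in time $n^{5/3}(\log\frac n\delta)^{O_k(1)}$.
\end{theorem}

\subsection{Our results: Statistical query lower bounds}

A \emph{statistical query} (SQ) learner of tolerance $\tau$~\cite{Kea98,FGRVX} sees no samples. It adaptively chooses functions $\varphi:\{\pm1\}^V\to[-1,1]$, and for each it receives a number within $\tau$ of $\E_{\mu_\Phi}\varphi$. It must learn exactly with probability at least $2/3$, whichever valid answers it is given. The algorithm of Theorem~\ref{thm:main} can be run with $O_k(n^{s+1})$ queries of tolerance $2^{-k-s-5}$.

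\begin{theorem}\label{thm:sq}
Let $k\ge1000$, $s\le k/2$ and $d=\lceil2^{k/8}\rceil$, so that Condition~\ref{cond} holds. Consider SQ learners for $(k,d,s)$-CNF formulas.
\begin{enumerate}
\item If $r=\big\lfloor\frac{k}{8(s+1)\lceil\log k\rceil}\big\rfloor\ge1$, a learner of tolerance $2^{-3k/2}$ needs $\Omega_k(n^{t+1})$ queries, where $t=\big\lfloor\frac{r(s+1)}{r+1}\big\rfloor$.
\item For every $\tau\in(0,1]$, a learner of tolerance $\tau$ needs $\Omega_k(\tau^2n^{t+1})$ queries, where $t=\big\lfloor\frac{s}{1000\log(k/s)}\big\rfloor$.
\end{enumerate}
\end{theorem}

If $8s(s+1)\lceil\log k\rceil\le k$, the first part has $t=s$. The SQ complexity is then $\Theta_k(n^{s+1})$ for every tolerance between $2^{-3k/2}$ and $2^{-k-s-5}$. For all $s=o(k/\log k)$, which includes $s=k^{1-\eta}$, the exponent is optimal at these tolerances up to a factor $1+o(1)$. The second part allows tolerances that are polynomially small in $n$, and loses a factor $O(\log(k/s))$ in the exponent. These bounds apply only to SQ learners. The algorithm of Theorem~\ref{thm:linear} lies outside that model.

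\subsection{Related works and open problems}

\paragraph{Related works}
To our knowledge, Theorem~\ref{thm:old} was the best running time known for these classes. We recall, but could not consult, a 2026 sequel to~\cite{FYYZ} on the number of samples Valiant's algorithm needs for approximate learning. Any analysis of that algorithm leaves its $n^k$ enumeration in place.

MRFs of order $k$ with soft interactions can be learned in time about $n^k$~\cite{KM17,HKM17}. Gaitonde, Moitra and Mossel~\cite{GMM25} avoid this cost by observing Glauber dynamics instead of independent samples. Bresler, Mossel and Sly~\cite{BMS13} restrict an exhaustive search to correlated variables, assuming that adjacent variables are correlated. We use the same plan of screening and then searching locally, but that assumption fails for CNF formulas~\cite[Appendix A]{FYYZ}. Low-order statistics were also used to find the terms of random DNF formulas from labelled examples~\cite{JS06}.

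Our expansion of marginals is of Kirkwood--Salsburg type~\cite{Rue69}. The closest recent work is the 2-tree expansion of Liu, Wang, Yin, Zhang and Zhou~\cite{LWYZZ}, which also combines inclusion--exclusion with telescoping. For CNF formulas it applies up to degree about $2^{k/2}$. We need degrees up to $2^{k-o(k)}$, but only a fixed precision. Our resilience bound adapts the one in~\cite{FYYZ}. The SQ argument is the standard Fourier argument for planted structure~\cite{BFJKMR,FPV18}; our part is the construction of the planted formulas.

\paragraph{Open problems}
\begin{itemize}
\item \textbf{Small tolerance.} Can the factor $\log(k/s)$ be removed from Theorem~\ref{thm:sq}(2)?
\item \textbf{General algorithms.} Does hardness of sparse noisy parity imply that time $n^{\Omega(s)}$ is necessary?
\end{itemize}

\section{Technical overview}

Write $p=2^{-k}$ and $\mu=\mu_\Phi$. A set of $s+1$ variables lies in at most one clause, so we use a statistic of order $s+1$.

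\begin{definition}[Contrast]
For $v\in V$ and an $s$-element set $B\subseteq V\setminus\{v\}$, let
\[
\kappa(v,B)=2^{-s}\sum_{x\in\{\pm1\}^B}\chi(x)\,\E_{X\sim\mu}[X_v\mid X_B=x],\qquad\text{where }\chi(x)=\prod_{u\in B}x_u .
\]
\end{definition}

\subsection{Screening and local elimination}

For a set $\Psi$ of clauses, join two variables if some clause of $\Psi$ contains both. Let $\Ball_\Psi(v)$ be the set of variables at distance at most $k$ from $v$ in this graph. Let $\Delta(\Psi)$ be the largest number of clauses of $\Psi$ that contain one variable.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.} \textbf{Input}: $n,k,s$ and $T$ samples from $\mu$.
\begin{itemize}
\item \emph{Screening.} Compute an estimate $\widehat\kappa(v,B)$ of every contrast from the empirical conditional means. Let $H(v)$ be the union of the sets $B$ with $|\widehat\kappa(v,B)|\ge p/2$.
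\item \emph{Local elimination.} Let $\Psi_0=\emptyset$. For $i=0,\dots,k-1$, form $\Psi_{i+1}$ by adding to $\Psi_i$ every $k$-clause that no sample violates and whose variables all lie in $H(v)\cup\Ball_{\Psi_i}(v)$ for some $v$.
\item Return $(V,\Psi_k)$.
\end{itemize}
\end{minipage}}
\end{center}

The second phase needs only the following from the first.

\begin{definition}[Valid screen]
A family $(H(v))_{v\in V}$ is a \emph{valid screen} if $H(v)\subseteq\Ball_\C(v)$ for all $v$, and $B\subseteq H(v)$ whenever $|\kappa(v,B)|\ge5p/8$.
\end{definition}

\subsection{Recovering the clauses that screening misses}

We expand $\kappa(v,B)$ over chains of intersecting clauses that start at $v$. Chains that miss a variable of $B$ cancel in the alternating sum. A clause containing $B\cup\{v\}$ contributes exactly $\pm p$. We stop the expansion at a finite depth, where the intersection bound makes the remainder smaller than $p/8$. Convergence of the full series is not needed.

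The difficulty is that short chains of two or more clauses may cancel the term $\pm p$. We therefore do not claim that screening sees every clause. Suppose a clause $c$ is still missing after a round, and $v\in\vbl(c)$. Then some $u\in\vbl(c)$ lies outside $H(v)$, so cancellation occurs for every $B\subseteq\vbl(c)\setminus\{v\}$ that contains $u$. Also, $u$ is far from $v$ in the part of the formula learned earlier. Hence each cancelling chain uses a clause that was missing before the round.

The total weight of such chains is small, and it is proportional to the maximum degree of the missing clauses. Comparing this weight with the amount needed for cancellation shows that the maximum degree halves in every round.

\subsection{Lower bound of query complexity}

We hide a formula of constant size on a random set of variables. Its signs are chosen so that the number of violated clauses has no Fourier coefficients of degrees $1,\dots,t$. Any remaining low-degree signal comes from assignments that violate two clauses. A Reed--Solomon construction makes such assignments rare, and a random linear code excludes them altogether.

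\section{Learning CNF formulas in the local lemma regime}

In this section $\Phi=(V,\C)$ is a $(k,d,s)$-CNF formula and Condition~\ref{cond} holds. Theorem~\ref{thm:main} follows from three lemmas.

\begin{lemma}[Resilience]\label{lem:res}
The formula $\Phi$ is satisfiable, and $\mu(X_B=x)\ge0.9\cdot2^{-|B|}$ for all $|B|\le s$ and $x\in\{\pm1\}^B$. Every $k$-clause $c^*\notin\C$ is violated by $X\sim\mu$ with probability at least $p/3$.
\end{lemma}

\begin{lemma}[Locality]\label{lem:local}
If $|\kappa(v,B)|>p/8$, then $B\subseteq\Ball_\C(v)$.
\end{lemma}

\begin{lemma}[Halving]\label{lem:half}
Let $H$ be a valid screen and let $\Psi,\Psi'\subseteq\C$. Suppose $\Psi'$ contains every clause of $\C$ whose variables all lie in $H(v)\cup\Ball_\Psi(v)$ for some $v$. Then $\Delta(\C\setminus\Psi')\le\frac12\Delta(\C\setminus\Psi)$.
\end{lemma}

\begin{proposition}\label{prop:elim}
Let $T\ge3\cdot2^k(k\ln(2n)+\ln\frac2\delta)$. With probability at least $1-\delta/2$ over the samples, local elimination returns $\C$ in time $2^{O(k^3)}nT$ for every valid screen.
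\end{proposition}

\begin{proof}
By Lemma~\ref{lem:res}, every $k$-clause outside $\C$ is violated by some sample, except with probability $(2n)^ke^{-pT/3}\le\delta/2$. On this event all $\Psi_i$ are subsets of $\C$. No sample violates a clause of $\C$, so Lemma~\ref{lem:half} applies in each round. It gives $\Delta(\C\setminus\Psi_k)\le d2^{-k}<1$, that is, $\Psi_k=\C$.

Each set $H(v)\cup\Ball_{\Psi_i}(v)$ lies in $\Ball_\C(v)$, which has at most $(kd)^k\le2^{k^2}$ elements. A round therefore tests $2^{O(k^3)}n$ clauses against $T$ samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=2^{-k-s-5}$. For each triple $(v,B,x)$, put $a=\mu(X_B=x)$ and $b=\E_\mu[X_v\one\{X_B=x\}]$. There are at most $(2n)^{s+1}$ such numbers. By Hoeffding's inequality, $T=O(s4^{k+s}\log\frac n\delta)$ samples estimate all of them within $\tau$ with probability at least $1-\delta/2$. The estimates then satisfy $\hat a\ge2^{-s-1}$ by Lemma~\ref{lem:res}. Since $|b|\le a$,
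\[
\Big|\frac{\hat b}{\hat a}-\frac ba\Big|=\frac{|(\hat b-b)-\frac ba(\hat a-a)|}{\hat a}\le2^{s+2}\tau=\frac p8 .
\]
Thus $|\widehat\kappa-\kappa|\le p/8$ for every contrast, and $H$ is a valid screen by Lemma~\ref{lem:local}. Screening takes $O(sT)$ operations per pair $(v,B)$. Proposition~\ref{prop:elim} finishes the proof. To make the time bound unconditional, we stop the algorithm if it exceeds the bound or finds some $\hat a=0$.
\end{proof}

For the SQ version, query each $a$ and $b$ with tolerance $\tau$. Keep a candidate clause exactly when the answer for its violation probability is below $p/6$. The same proof applies, and $O_k(n^{s+1})$ queries are made.

The rest of this section proves the three lemmas.

\subsection{Preliminaries of the local lemma}

Condition~\ref{cond} gives $s\le g<k$ and
\begin{equation}\label{eq:d}
d\le k^{-4}\,2^{k-g}.
\end{equation}
We distinguish three cases and choose a depth $L$ in each.
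\begin{center}
\begin{tabular}{llll}
case & range of $s$ & $g$ & $L$\\\hline
small & $s\le k/18$ & $6s$ & $\lceil k/(5s)\rceil$\\
medium & $k/18<s<(3-2\sqrt2)k$ & $\sqrt{2ks}$ & $\lceil2k/g\rceil$\\
large & $s\ge(3-2\sqrt2)k$ & $(k+s)/2$ & $2$
\end{tabular}
\end{center}
Always $2\le L\le k$. In the small and medium cases $s<0.18k$, and so $g\ge10s/3$. In the medium case $(L-1)s<2ks/g=g$, which gives $Lg-s\binom L2\ge Lg/2\ge k$. In the large case $2g-s=k$. Hence
\begin{equation}\label{eq:L}
Lg-s\binom L2\ge k\qquad\text{in the medium and large cases.}
\end{equation}

For a partial assignment $x$, let $\mathbb P_x$ be the uniform distribution on all its extensions to $V$. For $F\subseteq\C$, write
\[
Z_x(F)=\mathbb P_x[\text{every clause of $F$ is satisfied}],\qquad
\pi_x(F)=\mathbb P_x[\text{every clause of $F$ is violated}].
\]
We omit $x$ when it is empty. Let $N(F)$ be the set of clauses that share a variable with some clause of $F$. It contains $F$.

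We use the local lemma in the following standard form~\cite{EL75,HSS11}. Suppose each of finitely many events in a product space shares variables with at most $D$ others and has probability at most $y(1-y)^D$, where $0<y<1$. Then with positive probability none of them occurs. Moreover, each has probability at most $y$ conditioned on the non-occurrence of any set of the others.

\begin{lemma}\label{lem:ratio}
Let $x$ assign at most $s$ variables. If $F\subseteq F'\subseteq\C$ and $|F'\setminus F|\le k^2d$, then $Z_x(F')\ge0.9\,Z_x(F)>0$.
\end{lemma}

\begin{proof}
Put $y=2^{s+1-k}$. Under $\mathbb P_x$ each clause is violated with probability at most $y/2$. By~\eqref{eq:d}, $(1-y)^{k^2d}\ge1-2/k^2\ge0.9$. So the local lemma applies with $D=kd$. Adding one clause to a set multiplies $Z_x$ by at least $1-y$, and the claim follows.
\end{proof}

\subsection{Resilience (Proof of Lemma~\ref{lem:res})}

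Satisfiability follows from Lemma~\ref{lem:ratio}. Let $x$ be an assignment to a set $U$, and let $\C_0$ be the set of clauses disjoint from $U$. Then $Z_x(\C_0)=Z(\C_0)\ge Z(\C)$, so
\begin{equation}\label{eq:marg}
\mu(X_U=x)=2^{-|U|}\frac{Z_x(\C)}{Z(\C)}\ge2^{-|U|}\frac{Z_x(\C)}{Z_x(\C_0)} .
\end{equation}
If $|U|\le s$, the last ratio is at least $0.9$ by Lemma~\ref{lem:ratio}.

Now take $U=\vbl(c^*)$ and $x=\sigma_{c^*}$. For $c\in\C\setminus\C_0$, independence and Lemma~\ref{lem:ratio} (with the empty assignment) give
\[
\mathbb P_x[c\text{ is violated and }\C_0\text{ is satisfied}]\le\pi_x(c)\,Z(\C_0\setminus N(c))\le\tfrac{10}9\pi_x(c)\,Z(\C_0).
\]
By a union bound, the last ratio in~\eqref{eq:marg} is at least $1-\frac{10}9\sum_{c\in\C\setminus\C_0}\pi_x(c)$. It suffices to show that this sum is at most $0.6$.

As in~\cite{FYYZ}, we use that few clauses meet $U$ in many variables. Let $j(c)=|\vbl(c)\cap U|$, so that $\pi_x(c)\le2^{j(c)-k}$.
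\begin{itemize}
\item The clauses with $1\le j(c)\le g$ contribute at most $kd\,2^{g-k}\le k^{-3}$.
\item At most one clause has $j(c)>(k+s)/2$. Since it differs from $c^*$, it either has a variable outside $U$ or is satisfied by $x$. It contributes at most $1/2$.
\item Clauses with $g<j(c)\le(k+s)/2$ exist only in the small and medium cases, and each contributes at most $2^{-0.41k}$. In the small case each is determined by any $s+1$ of its variables in $U$. Their number is then at most $\binom k{s+1}\le k(18e)^{k/18}\le k2^{0.32k}$. In the medium case there are fewer than $L$ of them, since by~\eqref{eq:L} any $L$ would cover more than $k$ variables of $U$. Together they contribute at most $k2^{-0.09k}$.
\end{itemize}
The total is below $0.6$. \qed

\subsection{An expansion of the contrast}

\begin{definition}[Chains]
A \emph{chain} from $v$ is a sequence $\gamma=(c_1,\dots,c_\ell)$ of clauses of $\C$, with repetitions allowed, such that $v\in\vbl(c_1)$ and each $c_i$ with $i\ge2$ meets $W_{i-1}$. Here $W_i=\vbl(c_1)\cup\dots\cup\vbl(c_i)$ and $W_0=\emptyset$. We write $\vbl(\gamma)=W_\ell$. The \emph{weight} of $\gamma$ is
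\[
w(\gamma)=\prod_{i=1}^{\ell}2^{\,j_i+1-k},\qquad\text{where }j_i=\min\big\{|\vbl(c_i)\cap W_{i-1}|,\ (i-1)s\big\}.
\]
Let $\Gamma_\ell(v)$ be the set of chains of length $\ell$ from $v$.
\end{definition}

\begin{lemma}\label{lem:expand}
Let $\kappa_1(v,B)=-p\prod_{u\in B\cup\{v\}}\sigma_c(u)$ if some (necessarily unique) clause $c\in\C$ contains $B\cup\{v\}$, and let $\kappa_1(v,B)=0$ otherwise. For every integer $2\le R\le k$,
\[
|\kappa(v,B)-\kappa_1(v,B)|\ \le\ \sum_{\ell=2}^{R-1}\ \sum_{\substack{\gamma\in\Gamma_\ell(v)\\ B\subseteq\vbl(\gamma)}}w(\gamma)\ +\sum_{\gamma\in\Gamma_R(v)}w(\gamma).
\]
\end{lemma}

\begin{proof}
\emph{A recursion.} Fix a total order on $\C$, and write $D_{\le c}=\{c'\in D:c'\le c\}$. Let $I_D$ be the indicator that all clauses outside $D$ are satisfied. For $D\subseteq D'\subseteq\C$, splitting according to the last violated clause of $D'\setminus D$ gives
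\begin{equation}\label{eq:tele}
I_{D'}-I_D=\sum_{c\in D'\setminus D}\one\{c\text{ is violated}\}\;I_{D\cup D'_{\le c}} .
\end{equation}
For $x\in\{\pm1\}^B$ and $F\subseteq D\subseteq\C$, define
\[
\rho_x(F,D)=\frac{\mathbb P_x[\text{every clause of $F$ is violated and }I_D=1]}{Z_x(\C)} .
\]
Put $D'=D\cup N(F)$. The clauses outside $D'$ share no variable with $F$, so
\begin{equation}\label{eq:factor}
\rho_x(F,D)\le\rho_x(F,D')=\pi_x(F)\,\rho_x(\emptyset,D').
\end{equation}
Apply~\eqref{eq:tele} to the pairs $(D,D')$ and $(\emptyset,D')$. With the equality in~\eqref{eq:factor} and $\rho_x(\emptyset,\emptyset)=1$, we obtain
\begin{equation}\label{eq:rec}
\rho_x(F,D)=\pi_x(F)+\sum_{c\in D'}\pi_x(F)\,\rho_x(\{c\},D'_{\le c})-\sum_{c\in D'\setminus D}\rho_x(F\cup\{c\},D\cup D'_{\le c}).
\end{equation}

Let $A$ be the set of clauses containing $v$. Since $v\notin B$, the function $X_vI_A$ has mean zero under $\mathbb P_x$. Also $X_v=\sigma_c(v)$ whenever $c\in A$ is violated. So~\eqref{eq:tele} for the pair $(\emptyset,A)$ gives
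\begin{equation}\label{eq:root}
\E_\mu[X_v\mid X_B=x]=-\sum_{c\in A}\sigma_c(v)\,\rho_x(\{c\},A_{\le c}).
\end{equation}

\emph{Unrolling the recursion.} An \emph{open term of level $\ell$} is an expression
\[
\pm\,\pi_x(F_1)\cdots\pi_x(F_{m-1})\,\rho_x(F_m,D)
\]
with the following properties. The sets $F_1,\dots,F_m$ arise by cutting a chain $\gamma\in\Gamma_\ell(v)$ into consecutive blocks. No clause is repeated within a block. Finally, $F_m\subseteq D$ and every clause of $D$ meets $\vbl(\gamma)$. The corresponding \emph{closed term} is $\pm\pi_x(F_1)\cdots\pi_x(F_m)$.

The summands in~\eqref{eq:root} are open terms of level $1$. By~\eqref{eq:rec}, an open term of level $\ell$ equals its closed term plus open terms of level $\ell+1$. Indeed, every $c\in D'$ meets $\vbl(\gamma)$. It starts a new block in the first sum. In the second sum it joins the last block, which does not already contain it because $c\notin D$.

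Repeating this step expresses $\E_\mu[X_v\mid X_B=x]$ as a sum of closed terms of levels $1,\dots,R-1$ and open terms of level $R$. The signs, chains and blocks in this sum do not depend on $x$. A clause is appended in at most two ways, so each chain of length $\ell$ occurs at most $2^{\ell-1}$ times.

\emph{The size of a term.} We claim that, for $x$ uniform on $\{\pm1\}^B$,
\begin{equation}\label{eq:size}
\E_x\big[\pi_x(F_1)\cdots\pi_x(F_m)\big]\le\prod_{i=1}^\ell2^{j_i-k}=2^{-\ell}w(\gamma).
\end{equation}
Draw $x$, and for each block draw an independent uniform assignment to $V\setminus B$. The left side is the probability that every $c_i$ is violated by $x$ together with the assignment of its own block. This event prescribes $k$ of the underlying independent bits for each $c_i$.

Two clauses in the same block are distinct, so they share at most $s$ bits. Two clauses in different blocks share only bits of $x$, so again at most $s$. Moreover, the bits that $c_i$ shares with earlier clauses belong to distinct variables of $\vbl(c_i)\cap W_{i-1}$. Thus $c_i$ prescribes at least $k-j_i$ new bits, which proves~\eqref{eq:size}.

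\emph{Taking the contrast.} Multiply the expansion by $\chi(x)$ and average over $x$. A closed term depends on $x$ only through $B\cap\vbl(\gamma)$, so it contributes zero unless $B\subseteq\vbl(\gamma)$. The closed terms of level $1$ are $-\sigma_c(v)\pi_x(c)$ for $c\in A$, and they contribute exactly $\kappa_1(v,B)$. By~\eqref{eq:size}, the closed terms of a longer chain $\gamma$ contribute at most $w(\gamma)/2$ in absolute value.

In an open term of level $R$, every clause of $D'=D\cup N(F_m)$ meets $\vbl(\gamma)$. Hence $|D'|\le k^2d$, and Lemma~\ref{lem:ratio} gives $\rho_x(\emptyset,D')=Z_x(\C\setminus D')/Z_x(\C)\le2$. By~\eqref{eq:factor} and~\eqref{eq:size}, the open terms of $\gamma$ contribute at most $w(\gamma)$ in absolute value.
\end{proof}

\subsection{Total weight of chains}

We sum weights one clause at a time. Put $\lambda=4/k^2$. By~\eqref{eq:d}, the first factor of the weight satisfies
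\begin{equation}\label{eq:first}
\sum_{c_1}2^{1-k}\le2k^{-4}2^{-g}.
\end{equation}
Now fix $c_1,\dots,c_{i-1}$, where $2\le i\le k$. Since $|W_{i-1}|\le k^2$, for every $\M\subseteq\C$ the sums over admissible next clauses satisfy
\begin{equation}\label{eq:step}
\sum_{c_i\in\M}2^{j_i+1-k}\le2k^2\Delta(\M)\,p\,2^{(i-1)s},\qquad\quad
\sum_{c_i}2^{j_i+1-k}\le\lambda\,2^{(i-1)s-g}.
\end{equation}
In the small case the loss does not grow with $i$.

\begin{lemma}\label{lem:step}
In the small case, $\sum_{c_i}2^{j_i+1-k}\le\lambda\,2^{s-g}$ for $2\le i\le L$. If $s=1$, this holds for all $2\le i\le k/2$.
\end{lemma}

\begin{proof}
The clauses with at most $s$ variables in $W_{i-1}$ contribute at most $2k^2d\,2^{s-k}\le\frac\lambda2 2^{s-g}$. Any other clause is determined by $s+1$ of its variables in $W_{i-1}$. These clauses therefore contribute at most
\[
S=2\binom{|W_{i-1}|}{s+1}2^{(i-1)s-k}.
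\]
We must show that $S\le\frac\lambda22^{s-g}=2k^{-2}2^{-5s}$.

For $i\le L$ we have $(i-1)s\le k/5$ and $|W_{i-1}|\le k^2/(5s)$. The inequality $\binom a{s+1}\le a(ea/s)^s$ then gives $S\le2k^2(k/s)^{2s}2^{-4k/5}$. Since $s\le k/18$ and $k\ge1000$,
\[
4\log k+2s\log\frac ks+5s\le0.04k+\frac{\log18}9k+\frac5{18}k<\frac45k,
\]
which is the required bound. If $s=1$ and $i\le k/2$, then $S\le k^42^{-k/2}\le k^{-2}/16$.
\end{proof}

\begin{lemma}[Long chains]\label{lem:tail}
For every $v$, we have $\sum_{\gamma\in\Gamma_L(v)}w(\gamma)\le p/8$.
\end{lemma}

\begin{proof}
In the small case, \eqref{eq:first} and Lemma~\ref{lem:step} bound the sum by $2k^{-4}2^{-5sL}\le2k^{-4}p$. In the other cases, \eqref{eq:first} and~\eqref{eq:step} bound it by $2k^{-4}2^{s\binom L2-Lg}$. This is at most $2k^{-4}p$ by~\eqref{eq:L}.
\end{proof}

For $\M\subseteq\C$, let $K_\M(v,B)$ be the total weight of the chains $\gamma$ from $v$ that have length between $2$ and $L-1$, use a clause of $\M$, and satisfy $B\subseteq\vbl(\gamma)$.

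\begin{lemma}[Short chains]\label{lem:short}
For every $v$ and $\M\subseteq\C$, summing over all $s$-element sets $B\subseteq V\setminus\{v\}$,
\[
\sum_BK_\M(v,B)\le\frac{20}{k^2}\binom{k-1}s\Delta(\M)\,p .
\]
\end{lemma}

\begin{proof}
In the large case there are no such chains, so assume the small or medium case. Write $\Delta=\Delta(\M)$. Fix a length $2\le\ell<L$ and a position $i$ at which we require $c_i\in\M$.

If $i=1$, the first factor of the weight sums to at most $2\Delta p$. If $i\ge2$, the bounds~\eqref{eq:first} and~\eqref{eq:step} for positions $1$ and $i$ have product $\Delta p\cdot\lambda2^{(i-1)s-g}$. At the other positions we use~\eqref{eq:step} in the medium case and Lemma~\ref{lem:step} in the small case. The total weight is at most
\[
2\Delta p\,\lambda^{\ell-1}\,2^{\,b-g(\ell-1)},
\]
where $b=s\binom\ell2$ in the medium case and $b=2s(\ell-1)$ in the small case. In both cases $b\le g(\ell-1)/2$; in the medium case this uses $s\ell\le s(L-1)<g$. Summing over $i$, the chains of length $\ell$ that use $\M$ have total weight at most $2\ell\,\Delta p\,(\lambda2^{-g/2})^{\ell-1}$.

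A chain of length $\ell$ has at most $\ell(k-1)$ variables other than $v$. The number of sets $B$ that it covers is thus at most
\[
\binom{\ell(k-1)}s\le\binom{k-1}s\Big(\frac{\ell k}{k-s}\Big)^s\le\binom{k-1}s\,3^{s(\ell-1)}\le\binom{k-1}s\,2^{g(\ell-1)/2}.
\]
Here we used $\frac{\ell k}{k-s}\le\frac{3\ell}2\le3^{\ell-1}$ and $g/2\ge5s/3\geq s\log3$. The lemma follows from $\sum_{\ell\ge2}2\ell\lambda^{\ell-1}\le5\lambda=20/k^2$.
\end{proof}

\subsection{Putting everything together}

If a chain from $v$ has length at most $k$ and all its clauses are in $\Psi$, then its variables lie in $\Ball_\Psi(v)$. We use this in both proofs.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Suppose $B\not\subseteq\Ball_\C(v)$. Then $\kappa_1(v,B)=0$, and no chain of length less than $L$ from $v$ covers $B$. Lemma~\ref{lem:expand} with $R=L$ and Lemma~\ref{lem:tail} give $|\kappa(v,B)|\le p/8$.
\end{proof}

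\begin{proof}[Proof of Lemma~\ref{lem:half}]
Let $\M=\C\setminus\Psi$. Fix $v$, and let $m$ be the number of clauses of $\C\setminus\Psi'$ that contain $v$. Let $c$ be one of them. By hypothesis, $c$ has a variable $u\notin H(v)\cup\Ball_\Psi(v)$. In particular $u\ne v$.

Consider any of the $\binom{k-2}{s-1}$ sets $B$ of size $s$ with $u\in B\subseteq\vbl(c)\setminus\{v\}$. We have $|\kappa_1(v,B)|=p$. Since the screen is valid and $u\notin H(v)$, we also have $|\kappa(v,B)|<5p/8$. Since $u\notin\Ball_\Psi(v)$, every chain of length less than $L$ from $v$ that covers $B$ uses a clause of $\M$. Lemmas~\ref{lem:expand} and~\ref{lem:tail} now give
\[
K_\M(v,B)\ge p-\frac{5p}8-\frac p8=\frac p4 .
\]
Different clauses $c$ give different sets $B$, because $B\cup\{v\}$ has $s+1$ elements. By Lemma~\ref{lem:short},
\[
m\binom{k-2}{s-1}\frac p4\le\frac{20}{k^2}\binom{k-1}s\Delta(\M)\,p .
\]
As $\binom{k-1}s\le k\binom{k-2}{s-1}$, we conclude that $m\le80\Delta(\M)/k\le\Delta(\M)/2$.
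\end{proof}

\section{Learning linear CNF formulas in subquadratic time}

For $s=1$, screening amounts to finding correlated pairs. We use the following result of Karppa, Kaski and Kohonen, which builds on work of G.~Valiant~\cite{Val15}. Here $\omega<2.38$ is any constant larger than the matrix multiplication exponent.

\begin{theorem}[{\cite[Corollary 1.8]{KKK}}]\label{thm:kkk}
Fix constants $0<\theta_0<\theta_1<1$ and let $\xi=\log\theta_1/\log\theta_0$. Suppose $n$ vectors in $\{\pm1\}^T$ are given, and all but $q$ pairs have inner product at most $\theta_0T$ in absolute value. A randomized algorithm lists, with high probability, all pairs with inner product at least $\theta_1T$ in absolute value. Up to factors polylogarithmic in $n$ and $T$, its running time is
\[
n^{2\omega/(3-\xi)}+qT\,n^{2(1-\xi)/(3-\xi)}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Condition~\ref{cond} holds with $s=1$ and $g=6$. By Proposition~\ref{prop:elim}, it suffices to find a valid screen with probability $1-\delta/2$.

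Take two independent samples $X,X'$. Let $Y_u=X_u$ if $X_u\ne X'_u$, and otherwise let $Y_u$ be a fresh uniform sign. For $u\ne v$,
\[
\E[Y_uY_v]=\tfrac14\E[(X_u-X'_u)(X_v-X'_v)]=\tfrac12\Cov(X_u,X_v)=\tfrac12\mathrm{Var}(X_u)\,\kappa(v,\{u\}).
\]
By Lemma~\ref{lem:res}, $0.8\le\mathrm{Var}(X_u)\le1$. So $|\kappa(v,\{u\})|\ge5p/8$ implies $|\E[Y_uY_v]|\ge p/4$.

If $u\notin\Ball_\C(v)$, apply Lemma~\ref{lem:expand} with $R=\lfloor k/2\rfloor$. By~\eqref{eq:first} and Lemma~\ref{lem:step},
\[
|\kappa(v,\{u\})|\le k^{-4}(k^{-2})^{R-1}\le k^{-k}\le2^{-9k}.
\]
Hence $|\E[Y_uY_v]|\le2^{-9k-1}$ for such pairs.

With $T=2^{O(k)}\log\frac n\delta$ independent copies of $Y$, all empirical means of $Y_uY_v$ are within $2^{-9k-1}$ of their expectations with probability $1-\delta/4$. Put $\theta_0=2^{-9k}$ and $\theta_1=p/8$. Let $H(v)$ consist of the $u\neq v$ for which the empirical mean is at least $\theta_1$ in absolute value. The two bounds above show that $H$ is a valid screen. They also show that Theorem~\ref{thm:kkk} applies with $q\le2^{k^2}n$ and $\xi=\frac{k+3}{9k}<\frac18$.

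We have $2\omega/(3-\xi)<5/3$ and $2(1-\xi)/(3-\xi)\le2/3$, so $H$ is computed within the stated time. Repeating the listing $O(\log\frac2\delta)$ times, and checking each reported pair, reduces its failure probability to $\delta/4$.
\end{proof}

\section{Statistical query lower bounds}

\subsection{Preliminaries: planting a balanced gadget}

Call a formula \emph{$t$-balanced} if, for every set $S$ of between $1$ and $t$ variables,
\[
\sum_{c\,:\,S\subseteq\vbl(c)}\ \prod_{u\in S}\sigma_c(u)=0 .
\]
Its \emph{collision mass} $\beta$ is the expected number of unordered pairs of clauses that are both violated by a uniform assignment.

\begin{lemma}\label{lem:plant}
Suppose there is a $t$-balanced $(k,d,s)$-CNF formula with $N$ variables, between $1$ and $2^{k-1}$ clauses, and collision mass $\beta$. Let $n\ge N$, and let $\tau\in(0,1]$ satisfy $\tau\ge8\beta$. Then every SQ learner of tolerance $\tau$ for $n$-variable $(k,d,s)$-CNF formulas needs at least $\tau^2(n/N)^{t+1}/48$ queries.
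\end{lemma}

\begin{proof}
Place the gadget in $V$ by a uniformly random injection with image $J$, and call the result $\Phi$. Unmarked expectations and covariances below are over a uniform assignment. Let $Y$ be the number of violated clauses. The indicator of the solutions is $1-Y+(Y-1)_+$, and its mean is at least $1/2$. Also $\E(Y-1)_+\le\E\binom Y2=\beta$. So every query $\varphi$ satisfies
\[
|\E_{\mu_\Phi}\varphi-\E\varphi|\le2\big|\Cov\big(\varphi,\,-Y+(Y-1)_+\big)\big|\le2|\Cov(\varphi,Y)|+4\beta .
\]
The left side can exceed $\tau$ only if $|\Cov(\varphi,Y)|>\tau/4$.

The Fourier coefficient of $Y$ at a set $S$ is $p\sum_{c:S\subseteq\vbl(c)}\prod_{u\in S}\sigma_c(u)$. For $S\neq\emptyset$, it vanishes unless $S\subseteq J$ and $|S|>t$. Moreover $\E Y^2=\E Y+2\beta\le1$. By Cauchy--Schwarz,
\[
\Cov(\varphi,Y)^2\le\sum_{S\subseteq J,\ |S|>t}\widehat\varphi(S)^2 .
\]
A fixed set $S$ lies in $J$ with probability at most $(N/n)^{|S|}$. By Parseval's identity, the right side has mean at most $(N/n)^{t+1}$ over the placement. By Markov's inequality, $\E\varphi$ is a valid answer for $\Phi$ except with probability $16\tau^{-2}(N/n)^{t+1}$.

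Run a learner that makes at most $Q$ queries, answering each by $\E\varphi$. This run is independent of the placement, and it is valid for the empty formula. So with probability at least $2/3$, its output is satisfied by all assignments, which is wrong for $\Phi$. Now consider the oracle for $\Phi$ that answers $\E\varphi$ whenever this is valid. Against it, the learner fails with probability at least $\frac23-16Q\tau^{-2}(N/n)^{t+1}$. This must be at most $1/3$.
\end{proof}

In both constructions below, $N$ is bounded in terms of $k$. There are at most $2^{k/8}$ clauses, so the degree bound holds automatically.

\subsection{Rare collisions (Proof of Theorem~\ref{thm:sq}(1))}

Let $b=\lceil\log k\rceil$, and take the fields $\mathbb K=\F_{2^b}\subseteq\F=\F_{2^{br}}$. Fix distinct $a_1,\dots,a_k\in\mathbb K$, and a function $\epsilon:\mathbb K\to\{\pm1\}$ that takes each value equally often. The definition of $t$ gives $1\le t\le s$ and $r(s+1-t)\ge t$. So there is a $\mathbb K$-linear map from $\F^{s+1-t}$ onto the polynomials over $\mathbb K$ of degree less than $t$. For $f=\sum_{j=0}^sf_jz^j\in\F[z]$, let $h_f$ be the image of $(f_t,\dots,f_s)$ under this map.

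The gadget has variable set $[k]\times\F$ and one clause for each such $f$. This clause has the variables $(i,f(a_i))$ for $i\in[k]$, with forbidden values $\epsilon(h_f(a_i))$. Distinct polynomials of degree at most $s$ agree in at most $s$ points, so two clauses share at most $s$ variables.

To check balance, let $S$ be a set of $j$ variables with $1\le j\le t$. If two of them have the same first coordinate, no clause contains $S$. Otherwise, by interpolation, each choice of $(f_t,\dots,f_s)$ extends in exactly $|\F|^{t-j}$ ways to a polynomial whose clause contains $S$. So for a uniformly chosen clause containing $S$, the polynomial $h_f$ is uniform. Its values at $j\le t$ distinct points are independent and uniform, and the product of the signs has mean zero.

There are $m=2^{br(s+1)}\le2^{k/8}$ clauses, and any two involve at least $2k-s$ variables. Since $r\ge1$ forces $s\le k/80$,
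\[
8\beta\le4m^22^{s-2k}\le2^{-3k/2}.
\]
Lemma~\ref{lem:plant} completes the proof. \qed

\subsection{No collisions (Proof of Theorem~\ref{thm:sq}(2))}

By Lemma~\ref{lem:plant}, it suffices to construct a $t$-balanced gadget with $\beta=0$. If $t=0$, a single clause will do. So assume $t\ge1$, which forces $s\ge1000$.

Put $\nu=k/s\ge2$ and $D=\lfloor s/20\rfloor$, and choose $q=2^a$ with $6\nu\le q<12\nu$. For $i\in[k]$, draw independent uniform linear maps $A_i:\F_2^D\to\F_2^a$ and $b_i:\F_2^D\to\F_2$. We claim that the following all hold with positive probability.
\begin{enumerate}
\item[(a)] For each set $I$ of $t$ indices, the map $z\mapsto(A_iz,b_iz)_{i\in I}$ is onto.
\item[(b)] For each $z\ne0$, at most $s$ indices $i$ have $A_iz=0$.
\item[(c)] For each $z\ne0$, some index $i$ has $A_iz=0$ and $b_iz=1$.
\end{enumerate}

A uniform linear map from $\F_2^D$ to $\F_2^j$ fails to be onto with probability at most $2^{j-D}$. So (a) fails with probability at most $\binom kt(2q)^t2^{-D}\le(66\nu k/t)^t2^{-D}$. The function $y\mapsto y\log(66\nu k/y)$ is increasing on $(0,k]$. Hence
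\[
t\log\frac{66\nu k}t\le\frac{s}{1000\log\nu}\,\log\big(66000\,\nu^2\log\nu\big)\le\frac{(17+3)s}{1000}=0.02s ,
\]
and (a) fails with probability at most $2^{1-0.03s}$. Property (b) fails with probability at most $2^D\binom ksq^{-s}\le2^D(e/6)^s\le2^{-0.9s}$. Property (c) fails with probability at most $2^D(1-\frac1{2q})^k\le2^De^{-s/24}\le2^{-0.01s}$. These bounds sum to less than $1$, which proves the claim.

Fix such maps. The gadget has variable set $[k]\times\F_2^a$ and one clause for each $z\in\F_2^D$. This clause has the variables $(i,A_iz)$, with forbidden values $(-1)^{b_iz}$. There are $2^D\le2^{k/8}$ clauses.

Apply (b) and (c) to $z-z'$ for distinct $z,z'$. The two clauses share at most $s$ variables, and they forbid opposite values of one of them. Thus $\beta=0$. Finally, by (a), among the clauses containing a given set of at most $t$ variables, all patterns of forbidden values on that set occur equally often. So the gadget is $t$-balanced. \qed

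\end{document}
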